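# LOCAL LIKELIHOOD WITHOUT THE LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Regression from ranks in nonparametric transformation models**

## Abstract

Suppose that $Y=g(m(X)+\epsilon)$, with $\epsilon$ independent of $X$. The increasing transformation $g$, the regression function $m$ and the error density are all unknown. This model contains Cox's model with an arbitrary frailty, and it determines $m$ at most up to location and scale.

We add up rank comparisons between neighboring groups of observations. This produces *working responses* that obey an ordinary additive-noise regression on $m$, up to an explicit remainder. The error density need only have finite Fisher information, and $g$ need not be smooth. In the applications $m$ is bounded and its values have no gaps, in a quantitative sense. This holds for every Lipschitz function on a cube whose design density is bounded above and below.

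There are two consequences for uncensored data. First, $m$ can be estimated at the metric entropy rate of any bounded class containing it, down to $(\log n/n)^{1/2}$. Second, for nonconstant $m$, a bounded linear smoother with evenly spread weights and not too small a variance attains the information bound for *known* $g$ and *known* error density. This covers optimal smoothing of twice differentiable functions in every dimension.

The regression expansion extends to independent right censoring, given adequate follow-up and a uniformly accurate estimate of the censoring law. We do not claim efficiency in that case.

# Chapter 1. Introduction

Take a scatterplot that consists of a smooth curve plus noise, and stretch its vertical axis in an unknown, order-preserving way. The curve changes shape and the noise is no longer additive. If the noise law is also unknown, there is no likelihood to maximize. How much of the original curve can be recovered, and how accurately?

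The model behind this picture is
$$Y_i=g(m(X_i)+\epsilon_i),\qquad i=1,\dots,n,\tag{1.1}$$
with $g$ strictly increasing and the $\epsilon_i$ i.i.d. and independent of the covariates. Extreme value errors give the proportional hazards model of Cox (1972), with log relative risk $-m$. An independent frailty only changes the error law. The proportional odds and accelerated failure time models also have this form, as does the model of Box and Cox (1964).

Our starting point is a device of Tibshirani (1984). The level of the log relative risk cancels from a local partial likelihood, so he estimated local slopes and integrated them. Fan, Gijbels and King (1997) gave the theory of the slopes. Chen and Zhou (2007) and Chen, Guo, Sun and Wang (2010) avoided the integration by comparing distant covariate values directly. All of this work assumes proportional hazards. We show that the integration step is what allows that assumption to be dropped.

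Much is known about (1.1) when $m$ is linear; see Han (1987), Doksum (1987), Horowitz (1996) and, for normal errors, Hoff and Basu (2026). For nonparametric $m$, Breiman and Friedman (1985) and Tibshirani (1988) proposed algorithms that search for a transformation. Ridder (1990) and Ekeland, Heckman and Nesheim (2004) studied identification.

The closest estimation results that we know are those of Chiappori, Komunjer and Kristensen (2015) and Colling and Van Keilegom (2019). They estimate the transformation at rate $n^{-1/2}$ from kernel estimates of derivatives of the conditional distribution, after which $m$ can be fitted by least squares. They require a number of derivatives that grows with the number of covariates. Linton and Xiao (2007) adapt a smoother to an unknown error law, but with $g$ known.

We never estimate $g$. We convert the ranks directly into numbers of the form
$$W_i=\text{constant}+c\,m(X_i)+\text{noise}+\text{remainder},$$
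to which an ordinary regression method can be applied. The construction needs a preliminary ordering of the observations. Under a no-gap condition, the remainder is of the order of the *square* of the error in that ordering, plus $(\log n/n)^{1/2}$. A crude ordering is therefore enough.

Chapter 2 describes the procedure, and Chapter 3 proves the expansion. Chapter 4 obtains rates for general function classes. Chapter 5 proves efficiency, and Chapter 6 treats censored data.

# Chapter 2. Working Responses— A description

## 2.1. A Review of the Integrated Slope.

Tibshirani's relative risk smoother (1984, Section 3.2) maximizes a partial likelihood in each window and adds up the resulting slopes. Each slope depends only on the ranks in its window.

Now consider two groups that follow (1.1), with regression values $\mu$ and $\mu+\Delta$. The law of their joint ranks depends on $\Delta$ and on the error law, but not on $\mu$ or $g$. A rank comparison therefore responds to a small $\Delta$ by the same factor everywhere along the curve. Using the wrong likelihood multiplies all the slopes by one constant, and leaves the shape of their integral intact.

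Building a scale from comparisons of neighbors is an old idea in psychophysics and testing (Fechner (1860), Thurstone (1925)). The statistical difficulty is that the errors of many steps might accumulate. We will see that their leading terms cancel.

## 2.2. Assumptions and Notation.

Throughout, $K$ is a fixed bound, and $C$ denotes constants that depend only on $K$. We write $m_i=m(X_i)$ and $\|x\|_n^2=n^{-1}\sum x_i^2$. The errors have distribution function $F$ and an absolutely continuous density $f$, with
$$I=\int f'^2/f\le K.\tag{A1}$$
It follows that $\|f\|_\infty$, $\|f\|_2$, $\|f'\|_1$ and $\|f'\|_2$ are at most $C$. Convolution does not increase Fisher information, so Cox's model satisfies (A1) with any frailty law.

A *score* is a twice continuously differentiable function $J$ on the line with $\int_0^1J=0$ and
$$\|J\|=\max(\|J\|_\infty,\|J'\|_\infty,\|J''\|_\infty)<\infty .$$
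With $\phi=-f'/f$, put
$$c_J=\int J'(F)f^2=E\,J(F(\epsilon))\phi(\epsilon).\tag{2.1}$$
We identify a finite measure with its right-continuous distribution function, and write $|G|$ for its total variation.

## 2.3. The Procedure.

Order the observations and cut them into consecutive blocks $N_1,\dots,N_M$, of sizes $n_b$. The ordering may use the covariates and other data, but not the responses being ordered. Let $\hat G_b$ be the empirical distribution function of the responses in $N_b$. Neighboring blocks are compared by
$$T(G,H)=\tfrac12\int J(G)\,dH-\tfrac12\int J(H)\,dG,\tag{2.2}$$
a two-sample rank statistic of the kind studied by Chernoff and Savage (1958).

**Working Response Algorithm**

1. Choose a block $b_0$ and set $\hat s_{b_0}=0$.
2. Define the other levels by $\hat s_{b+1}-\hat s_b=T(\hat G_b,\hat G_{b+1})$.
3. For $i\in N_b$, output $W_i=\hat s_b+J(\hat G_b(Y_i))$.

Only ranks are used, so we may take $g$ to be the identity in the proofs. Note also that $W$ is linear in $J$.

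## 2.4. Choice of Blocks.

The values of $m$ tend to thin out near their extremes, so the blocks should be smaller there. Let $n\ge8$, and let $B$ be a positive integer with $B^4\le n/\log n$. The *standard blocks* are the $2B$ blocks with cut points
$$k_b=\lfloor nb^4/(2B^4)\rfloor\quad(0\le b\le B),\qquad k_{2B-b}=n-k_b\quad(0\le b<B).$$
We take $b_0=B$. The $b$th block from either end has size of order $nb^3/B^4$.

# Chapter 3. Theory for the Working Responses

## 3.1. The Expansion.

In this chapter the $m_i$ and the blocks are nonrandom. To prepare for censoring, we represent observation $i$ by a random signed measure $\nu_i$. We assume that the $\nu_i$ are independent and have total mass one, and that
$$|\nu_i|\le K,\qquad E\nu_i=F_i,\quad\text{where }F_i(t)=F(t-m_i).\tag{3.1}$$
For $i\in N_b$ put
$$\hat G_b=\frac1{n_b}\sum_{j\in N_b}\nu_j,\qquad W_i=\hat s_b+\int J(\hat G_b)\,d\nu_i,\qquad e_i=\int J(F_i)\,d\nu_i .$$
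The $e_i$ are independent, bounded and centered. For uncensored data $\nu_i$ is the unit mass at $Y_i$, and the $e_i=J(F(\epsilon_i))$ are i.i.d.

Let $\mu_b$ and $\sigma_b^2$ be the mean and variance of the $m_i$ in $N_b$. Define
$$d_b^2=(\mu_{b+1}-\mu_b)^2+\sigma_b^2+\sigma_{b+1}^2,\qquad t_b=\frac1{n_b}+\frac1{n_{b+1}},$$
$$q_i^2=(m_i-\mu_b)^2+\sigma_b^2+\frac1{n_b}\qquad(i\in N_b).$$

**Theorem 1.** *Assume (A1), (3.1) and $\|J\|\le1$. For arbitrary $m_1,\dots,m_n$ and arbitrary blocks,*
$$W_i=a+c_Jm_i+e_i+S_i+R_i,\tag{3.2}$$
*where the random variable $a$ does not depend on $i$ and $|a|\le C(1+\max m_i^2)$. For $i\in N_b$,*
$$(ER_i^2)^{1/2}\le C\Big\{q_i^2+\sum_l(d_l^3+t_l)+\Big(\sum_l d_l^2t_l\Big)^{1/2}\Big\},\tag{3.3}$$
*where the sums run over $\min(b,b_0)\le l<\max(b,b_0)$. The $S_i$ are centered, and for every $x\in\mathbb R^n$,*
$$E\Big(\sum x_iS_i\Big)^2\le C\sum x_i^2q_i^2,\tag{3.4}$$
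$$E\exp\Big\{\sum x_i(e_i+S_i)\Big\}\le\exp\Big(C\sum x_i^2\Big).\tag{3.5}$$

Thus $S$ behaves like a small addition to the noise. The bias that accumulates from block to block is *cubic* in the step sizes.

## 3.2. A Telescoping Identity.

The following lemma is the source of the cancellation. A perturbation of one block changes the two adjacent comparisons by nearly opposite amounts.

**Lemma 1.** *Let $\|J\|\le1$. Let $G,H$ have mass one and let $y,z$ have mass zero. Then*
$$\frac d{d\lambda}T(G+\lambda y,H+\lambda z)\Big|_{\lambda=0}=\gamma(H,z)-\gamma(G,y)+\rho,\tag{3.6}$$
*where*
$$2\gamma(G,y)=\int J(G)\,dy-\int J'(G)\,y\,dG,$$
$$2\rho=\int\{J'(G)y+J'(H)z\}\,d(H-G)-\int\{J(H)-J(G)\}\,d(y+z).$$
*Moreover:*

(a) *If $G$ is continuous, then $\gamma(G,y)=\int J(G)\,dy=-\int J'(G)\,y\,dG$.*

(b) *If $|G|,|H|\le C$, then $|\rho|\le C\|H-G\|_\infty(|y|+|z|)$.*

(c) *If $G,H$ have densities bounded by $C$, then*
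$$|\rho|\le C(\|y\|_2+\|z\|_2)(\|H-G\|_2+\|H'-G'\|_2).$$

*Proof.* Twice the derivative is
$$\int J'(G)y\,dH+\int J(G)\,dz-\int J'(H)z\,dG-\int J(H)\,dy,$$
and (3.6) is a rearrangement of this.

The functions $y$, $z$ and $H-G$ vanish at $\pm\infty$, so integration by parts produces no boundary terms. This gives (a). For (b), integrate the first term of $\rho$ by parts, and note that $J'(G)y$ has variation at most $C|y|$. For (c), integrate the second term by parts and apply Cauchy–Schwarz to both terms, using
$$|J'(H)H'-J'(G)G'|\le|H'-G'|+C|H-G|$$
pointwise. ∎

## 3.3. Proof of Theorem 1.

Write $c=c_J$.

### 3.3.1. The bias of one comparison

Let $\chi(r)=E\,J(F(\epsilon+r))$ and $\psi=J'(F)f$. The derivative $\psi'=J''(F)f^2+J'(F)f'$ has $L^2$ norm at most $C$, and
$$\chi'(r)=\int\psi(t)f(t-r)\,dt,\qquad \chi''(r)=\int\psi'(t)f(t-r)\,dt,$$
$$\chi'''(r)=-\int\psi'(t)f'(t-r)\,dt.$$
Hence $\chi(0)=0$, $\chi'(0)=c$ and $|\chi''|,|\chi'''|\le C$.

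Put $G_b^0=F(\cdot-\mu_b)$ and $\Delta=\mu_{b+1}-\mu_b$. The antisymmetry of $T$ removes the quadratic term:
$$T(G_b^0,G_{b+1}^0)=\tfrac12\{\chi(\Delta)-\chi(-\Delta)\}=c\Delta+O(d_b^3).$$

Now let $G_b=E\hat G_b$ and $y_b=G_b-G_b^0$. Expand each $F_i$ about $\mu_b$. The linear terms average to zero, so
$$\|y_b\|_2\le\tfrac12\sigma_b^2\|f'\|_2 .$$
For $0\le\lambda\le1$, the function $G_b^\lambda=G_b^0+\lambda y_b$ is a mixture of translates of $F$. Its mixing law has mean $\mu_b$ and variance $\lambda\sigma_b^2$. Therefore $G_{b+1}^\lambda-G_b^\lambda$ and its derivative both have $L^2$ norm at most $Cd_b$.

Put $\beta_b=\int_0^1\gamma(G_b^\lambda,y_b)\,d\lambda$. This depends on block $b$ alone, and $|\beta_b|\le C\sigma_b^2$ by Lemma 1(a). Integrating (3.6) over $\lambda$ and using Lemma 1(c), we get
$$T(G_b,G_{b+1})=(c\mu_{b+1}+\beta_{b+1})-(c\mu_b+\beta_b)+O(d_b^3).\tag{3.7}$$

### 3.3.2. The noise in one comparison

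Let $z_b=\hat G_b-G_b$. For each $t$ we have $Ez_b(t)^4\le C/n_b^2$. Expand $\int J(\hat G_b)\,d\hat G_{b+1}$ to first order in $(z_b,z_{b+1})$. What is left over is
$$\int\{J(\hat G_b)-J(G_b)\}\,dz_{b+1}+\int\{J(\hat G_b)-J(G_b)-J'(G_b)z_b\}\,dG_{b+1}.$$
The second integral has root mean square at most $C/n_b$. Given block $b$, the first is an average of independent centered terms. Its mean square is therefore at most
$$n_{b+1}^{-2}\sum_{i\in N_{b+1}}K\int Ez_b^2\,d\bar\nu_i\le \frac C{n_bn_{b+1}},$$
where $\bar\nu_i$ is the expected variation measure of $\nu_i$. The same bounds hold with the two blocks exchanged.

The first-order term is given by Lemma 1. With
$$\xi_b=\int J(G_b)\,dz_b=-\int J'(G_b)z_b\,dG_b,$$
we obtain
$$T(\hat G_b,\hat G_{b+1})-T(G_b,G_{b+1})=\xi_{b+1}-\xi_b+\rho_b+r_b,\qquad Er_b^2\le Ct_b^2.\tag{3.8}$$

Here $\rho_b$ is linear in $(z_b,z_{b+1})$, so it is a sum of independent centered terms, one for each observation in the two blocks. Since $\|G_{b+1}-G_b\|_\infty\le Cd_b$, Lemma 1(b) bounds these terms by $Cd_b/n_b$ or $Cd_b/n_{b+1}$. Thus $E\rho_b^2\le Cd_b^2t_b$. Also, $\rho_b$ and $\rho_l$ are independent when $|b-l|\ge2$.

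Add (3.7) and (3.8), and sum from $b_0$ to $b$. With $a=-(c\mu_{b_0}+\beta_{b_0}+\xi_{b_0})$, which satisfies the stated bound, we have
$$\hat s_b=a+c\mu_b+\xi_b+\text{remainder}.\tag{3.9}$$
The remainder includes $\beta_b$, and it obeys the bound (3.3) for every $i\in N_b$.

### 3.3.3. The ranks within a block

For $i\in N_b$, let $\hat G^{(i)}$ be $\hat G_b$ with $\nu_i$ replaced by $F_i$. It is independent of $\nu_i$ and lies uniformly within $C/n_b$ of $\hat G_b$. Define
$$S_i=\int\{J(\hat G^{(i)})-J(F_i)\}\,d(\nu_i-F_i).$$
Since $\int J(F_i)\,dF_i=0$,
$$\int J(\hat G_b)\,d\nu_i=e_i+S_i+\int J(\hat G_b)\,dF_i+O(1/n_b).$$
Up to an error of root mean square $C/n_b$, the last integral equals
$$\int J(G_b)\,dF_i+\int J'(G_b)z_b\,dG_b+\int J'(G_b)z_b\,d(F_i-G_b).$$
We take the three terms in turn.

- The first is $\chi(m_i-\mu_b)+O(\|y_b\|_2)=c(m_i-\mu_b)+O(q_i^2)$.
- The second is $-\xi_b$.
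- The third has root mean square at most $Cn_b^{-1/2}|F_i-G_b|\le Cq_i^2$, because $\|f'\|_1\le C$.

When we add (3.9), both $c\mu_b$ and $\xi_b$ cancel. This proves (3.2) and (3.3).

### 3.3.4. The extra noise

Given all the measures other than $\nu_i$, the variable $S_i$ has mean zero. Also
$$ES_i^2\le C\sup_tE\{\hat G^{(i)}(t)-F_i(t)\}^2\le Cq_i^2 .$$
Different blocks are independent. For $i\ne j$ in one block we use a standard device from the theory of stable algorithms (see Bousquet, Klochkov and Zhivotovskiy (2020)).

Let $S_i^{(j)}$ be $S_i$ with $\nu_j$ replaced by $F_j$. It does not involve $\nu_j$, and it is still conditionally centered in $\nu_i$. Hence
$$ES_iS_j=E(S_i-S_i^{(j)})(S_j-S_j^{(i)})=O(n_b^{-2}).$$
Since $1/n_b\le q_i^2$, this gives (3.4).

Finally, changing $\nu_j$ for $j\in N_b$ changes $\sum x_i(e_i+S_i)$ by at most
$$C\Big(|x_j|+n_b^{-1}\sum_{i\in N_b}|x_i|\Big).$$
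The squares of these bounds sum to at most $C\sum x_i^2$. The bounded differences inequality (McDiarmid (1989)) gives (3.5). ∎

## 3.4. The Remainder for Standard Blocks.

We now say what a good ordering is. Suppose that there is a function $Q$ on $(0,1)$, of total variation at most $K$, such that
$$|Q(u)-Q(u')|\le K|\operatorname{logit}u-\operatorname{logit}u'|,\qquad \frac1n\sum_{i=1}^n\Big\{m_i-Q\Big(\frac i{n+1}\Big)\Big\}^4\le\frac K{B^4}.\tag{A2}$$
The function $Q$ need not be monotone.

**Corollary 1.** *Under (A2) and the conditions of Theorem 1, the standard blocks give*
$$E\|R\|_n^2\le CB^{-4},\qquad n^{-1}\sum q_i^2\le CB^{-2}.\tag{3.10}$$

*Proof.* We treat the lower half of the blocks. The upper half is handled in the same way.

For $l\le B$, let $w_l$ be the oscillation of $Q(i/(n+1))$ over $N_l\cup N_{l+1}$. The variation bound gives $\sum w_l\le2K$. The logit bound gives $w_l\le C/l$ for $l\ge2$. Hence $\sum l^3w_l^4\le C$.

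Let $A_l$ be the average over $N_l$ of the fourth powers in (A2), and put $D_l^4=w_l^4+A_l+A_{l+1}$. Since $n_l/n$ is of order $l^3/B^4$,
$$\sum_{l\le B}l^3D_l^4\le C.\tag{3.11}$$

Write $\lambda=B^4/n\le1/\log n$. Then $d_l\le CD_l$ and $t_l\le C\lambda l^{-3}$. The average of $q_i^4$ over $N_b$ is at most $C(D_b^4+\lambda^2b^{-6})$. By (3.3), the contributions of the lower half to $E\|R\|_n^2$ and to $n^{-1}\sum q_i^4$ are at most
$$\frac C{B^4}\sum_{b\le B}b^3\Big\{D_b^4+\lambda^2b^{-4}+\lambda\sum_{l=b}^BD_l^2l^{-3}+\Big(\sum_{l=b}^BD_l^3\Big)^2\Big\}.$$

The first term sums to at most $C$ by (3.11). The second sums to at most $\lambda^2(1+\log B)\le C$. The third sums to at most
$$\lambda\sum lD_l^2\le C\lambda(1+\log B)^{1/2}\le C,$$
by Cauchy–Schwarz and (3.11).

For the fourth, put $Z_b=\sum_{l=b}^Bl^2D_l^4$. By (3.11), $bZ_b\le C$ and $\sum Z_b\le C$. Hölder's inequality gives $\sum_{l\ge b}D_l^3\le CZ_b^{3/4}b^{-5/4}$. The fourth term therefore sums to at most
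$$C\sum(bZ_b)^{1/2}Z_b\le C.$$

The second bound in (3.10) follows from the bound on $n^{-1}\sum q_i^4$ by Cauchy–Schwarz. ∎

## 3.5. Some Remarks.

- An ordering with error $1/B$ leaves a remainder of size $1/B^2$. This is the squaring referred to in Chapter 1.

- With one equally spaced covariate and a Lipschitz $m$, we can order by the covariate and take $Q=m$. The largest admissible $B$ then gives a remainder of size $(\log n/n)^{1/2}$.

- Some condition against gaps is unavoidable. Suppose that the errors are bounded, and that the values of $m$ form two clusters further apart than the range of the errors. Widening the gap then leaves every rank unchanged.

# Chapter 4. Rates for General Function Classes

## 4.1. Random Covariates.

Now let the $X_i$ be i.i.d. in any measurable space, and write $\|h\|_X^2=Eh(X)^2$. We make the following assumption.

**(A3)** $|m|\le K$. The quantile function $Q$ of $m(X)$ satisfies the logit bound in (A2). For every $t$ in the support of $m(X)$ and $0<r\le1$, we have $\Pr(|m(X)-t|\le r)\ge r^K/K$.

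**Lemma 2.** *Let $m$ be Lipschitz on $[0,1]^d$, and let $X$ have a density there that is bounded above and away from zero. Then (A3) holds for some $K$, which depends only on $d$, $\|m\|_\infty$, the Lipschitz constant and the density bounds.*

*Proof.* Only the logit bound needs an argument. Let $\ell$ be the Lipschitz constant, and let $V(t)$ be the volume of $\{m\le t\}$. For $0<r<1$,
$$(1-r)\{m\le t\}+r[0,1]^d\subset\{m\le t+r\ell\sqrt d\}.$$
The Brunn–Minkowski inequality gives $V(t+r\ell\sqrt d)\ge V(t)^{1-r}$. Hence $V'\ge V(1-V)/(\ell\sqrt d)$ almost everywhere.

By the density bounds, the distribution function of $m(X)$ satisfies the same inequality with another constant. Its logit is nondecreasing, and where it is finite its derivative is bounded below almost everywhere. So it increases at least linearly. Inverting gives the bound on $Q$. ∎

**Lemma 3.** *Assume (A3) and $B^4\le n$. Suppose that the sample is renumbered so that $n^{-1}\sum(m_i-a_i)^4=O_p(B^{-4})$ for some nondecreasing sequence $a_i$. Then*
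$$n^{-1}\sum\{m_i-Q(i/(n+1))\}^4=O_p(B^{-4}).$$

*Proof.* Sorting two sequences does not increase their $\ell^4$ distance. So $(m_i)$ is within $O_p(1/B)$ of its own order statistics, in the normalized $\ell^4$ norm.

These order statistics can be written $Q(U_{(i)})$, with $U_{(i)}$ uniform order statistics. The logit of $U_{(i)}$ is distributed as $\log\Gamma_i-\log\Gamma'_{n+1-i}$, for independent gamma variables with the indicated shapes. Also $E\log^4(\Gamma_i/i)\le C/i^2$. The logit bound now gives
$$\sum_iE\{Q(U_{(i)})-Q(i/(n+1))\}^4\le C.\qquad∎$$

In this situation (A2) holds with probability as close to one as we wish, once $K$ is enlarged. Corollary 1 can then be applied conditionally on the covariates and the ordering.

## 4.2. The Entropy Rate.

From here on let $J_j(u)=-\sqrt2\cos(\pi ju)$ and $c_j=c_{J_j}$. We have
$$c_1=\sqrt2\,\pi\int_0^1\sin(\pi u)\,f(F^{-1}(u))\,du>0 .$$
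Since $f\le C$ and $\int_0^1f(F^{-1}(u))\,du=\int f^2$, the condition $\int f^2\ge1/K$ implies $c_1\ge1/C$.

**Theorem 2.** *Let the data be uncensored, and assume (A1), (A3) and $\int f^2\ge1/K$. Let $\log n/n\le\delta^2\le1$. Let $\mathcal H$ be a given list of at most $e^{n\delta^2}$ functions bounded by $K$, one of which, $h_0$, satisfies $\|h_0-m\|_X\le\delta$.*

*There is an estimate $\hat m$, computed from the covariates, the ranks, $\mathcal H$, $\delta$, $K$ and a random split of the sample, such that*
$$\inf_{a}\|\hat m-a-c_1m\|_X=O_p(\delta).$$
*The bound is uniform over all $g$, $F$, $m$ and laws of $X$ that satisfy the assumptions.*

*Proof.* We find an ordering from half of the data, and then fit the working responses of the other half.

*Step 1: the mean rank.* Let $U_i$ be the marginal distribution function of $Y$, evaluated at $Y_i$. Then $E(U_i\mid X_i)=\Lambda(m_i)$, where
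$$\Lambda'(t)=E\,k(t-m(X))$$
and $k$ is the density of the difference of two errors. We have $k(0)=\int f^2\ge1/K$ and $k,|k'|\le C$. By (A3), the support of $m(X)$ is an interval, and $1/C\le\Lambda'\le C$ on it. Redefine $\Lambda$ linearly outside this interval, so that these bounds hold everywhere.

*Step 2: the ordering.* Toss a fair coin $\iota_i\in\{0,1\}$ for each observation. Those with $\iota_i=1$ form the pilot sample. Let $\hat U_i$ be their ranks within that sample, divided by its size. Then $\max|\hat U_i-U_i|=O_p(n^{-1/2})$.

For $h,h'\in\mathcal H$, rearrange the $n$ values $h(X_i)$ so that they increase with $h'(X_i)$, breaking ties by index. Let $\Delta=\Delta(h,h')$ be the vector $(h(X_i))$ minus this rearrangement. Put
$$Z(h,h')=\frac{2n^{-1}\sum\iota_i\hat U_i\Delta_i}{\|\Delta\|_n},$$
with $0/0=0$. Choose $h'=\hat h$ to minimize $\max_hZ(h,h')$.

Given the covariates, the variables $2\iota_iU_i$ are independent and bounded, with means $\Lambda(m_i)$. Apply Hoeffding's inequality with a union bound over the pairs $(h,h')$. Use Cauchy–Schwarz to replace $\hat U$ by $U$ and $m$ by $h_0$. Uniformly in the pair, we obtain
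$$Z(h,h')=\frac{n^{-1}\sum\Lambda(h_0(X_i))\Delta_i}{\|\Delta\|_n}+O_p(\delta).\tag{4.1}$$

When $h'=h_0$, the numerator in (4.1) is nonpositive for every $h$, by the rearrangement inequality. The choice of $\hat h$ therefore gives $Z(h_0,\hat h)\le O_p(\delta)$.

Now take $\Delta=\Delta(h_0,\hat h)$, and let $\Omega$ be an antiderivative of $\Lambda$. By strong convexity,
$$\Omega(h_0(X_i)-\Delta_i)\ge\Omega(h_0(X_i))-\Lambda(h_0(X_i))\Delta_i+\Delta_i^2/C .$$
The terms in $\Omega$ have equal sums over $i$, since one set of arguments is a rearrangement of the other. The numerator in (4.1) is thus at least $\|\Delta\|_n^2/C$, and so $\|\Delta\|_n=O_p(\delta)$.

*Step 3: the working responses.* Order the $n'$ remaining observations by $\hat h$, again breaking ties by index. By Step 2, their values $m_i$ are within $O_p(\delta)$, in root mean square, of a nondecreasing sequence bounded by $K$. The mean fourth power of the differences is then $O_p(\delta^2)$. Take
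$$B=\lfloor\min\{\delta^{-1/2},(n'/\log n')^{1/4}\}\rfloor,$$
so that $B^{-4}$ is of order $\delta^2$.

The ordering does not involve the errors of these observations. Lemma 3 and Corollary 1, with the score $J_1$, give
$$W=a+c_1m+N+R,\qquad |a|\le C,\qquad\|R\|_{n'}=O_p(\delta),$$
where $N=e+S$ satisfies (3.5) conditionally.

*Step 4: least squares.* Let $\mathcal H'$ consist of the functions $\alpha+\beta h$, where $h\in\mathcal H$ and $\alpha,\beta$ are multiples of $\delta$ in $[-C,C]$. Then $\log|\mathcal H'|\le Cn\delta^2$. Let $\hat m$ be the least squares fit to $W$ in $\mathcal H'$, and let $h^*\in\mathcal H'$ be $a+c_1h_0$ with its coefficients rounded.

We have $W=h^*+N+R'$ with $\|R'\|_{n'}=O_p(\delta)$. The least squares property gives
$$\|\hat m-h^*\|_{n'}^2\le2\langle N+R',\hat m-h^*\rangle_{n'} .$$
With probability tending to one, all pairs $h,h'\in\mathcal H'$ satisfy
$$\langle N,h-h'\rangle_{n'}\le C\delta\|h-h'\|_{n'},\qquad \|h-h'\|_X^2\le2\|h-h'\|_{n'}^2+C\delta^2 .$$
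The first bound follows from (3.5) and the second from Bernstein's inequality, each with a union bound. Hence $\|\hat m-h^*\|_X=O_p(\delta)$. Since $\|h^*-a-c_1m\|_X\le C\delta$, the theorem follows. ∎

## 4.3. Some Remarks.

- Take $\mathcal H$ to be a $\delta$-net of a function class. Then $\delta$ is the usual entropy rate. For the standard classes it is the minimax rate of Gaussian regression with no transformation (Yang and Barron (1999)).

- Under the design conditions of Lemma 2, the rate is $n^{-\alpha/(2\alpha+d)}$ for Hölder balls of every order $\alpha\ge1$ in every dimension $d$. It is $n^{-2/5}$ for additive functions whose components lie in a Hölder ball of order two. No relation between $\alpha$ and $d$ is required.

# Chapter 5. Efficiency

## 5.1. The Benchmark.

Let $P$ be a smoother matrix, and put $v=\operatorname{trace}(P^tP)/n$. Suppose for a moment that $g$ and $f$ are known. By the Cramér–Rao inequality, an estimate with expectation $Pm$ for all vectors $m$, and with locally bounded variance, has average variance at least $v/I$.

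One scoring step, started at the truth, gives the ideal working responses
$$W_i^*=m_i+\phi(\epsilon_i)/I .$$
Their smooth attains the bound:
$$E\|PW^*-m\|_n^2=\|Pm-m\|_n^2+v/I.\tag{5.1}$$
When $P$ is the running lines matrix, $PW^*$ is the usual first-order form of the local likelihood estimate based on the true likelihood. We now match it using ranks alone.

## 5.2. Choosing the Score from the Data.

Following Beran (1974), we estimate the score by a Fourier series. No rate of convergence is needed, because every score produces a multiple of the same function $m$.

Let $p=\lceil\log n\rceil$. For $j\le p$, let $W^j$ be the working responses for $J_j$ with the standard blocks. Let $\bar W^j$ be the vector in which each response is replaced by its block mean. Let $\hat\theta_j$ be the sample covariance of $\bar W^1$ and $\bar W^j$, and put
$$\hat W=\sum_{j\le p}\hat\theta_jW^j .$$

Fix $\kappa>0$. We assume that $P$ is nonrandom, and that
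$$P\mathbf 1=\mathbf 1,\qquad\|P\|_{op}\le K,\qquad\max_i\sum_lP_{li}^2\le Kv,\qquad v\ge n^{\kappa}B^{-4}.\tag{A4}$$

**Theorem 3.** *Fix an error law that satisfies (A1). For each $n$, let the data be uncensored, with nonrandom $m_i$ whose sample variance $V$ is at least $1/K$. Assume (A2) and (A4), with $n^\kappa\le B\le(n/\log n)^{1/4}$. Then there are random scalars $\alpha,\beta$, with $\Pr(\beta>0)\to1$, such that*
$$\|\alpha+\beta P\hat W-PW^*\|_n^2=o_p(v).$$

The scalars supply the location and scale, which the model does not identify. The difference is negligible compared with the risk (5.1).

*Proof.* We have $\|J_j\|\le Cj^2$. By linearity, Theorem 1 and Corollary 1 give
$$W^j=a_j+c_jm+e^j+S^j+R^j,$$
with the root mean square bounds multiplied by $Cj^2$. For each $j$, the $e_i^j=J_j(F(\epsilon_i))$ are i.i.d. with variance one.

By (2.1), the $c_j$ are the coefficients of $\phi\circ F^{-1}$ in the basis $J_j$. This function has mean zero. Hence $\sum c_j^2=I$, and
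$$E\Big\|P\Big(\sum_{j\le p}c_je^j-\phi(\epsilon)\Big)\Big\|_n^2=v\sum_{j>p}c_j^2=o(v).\tag{5.2}$$

Next we bound the error of the block means. Averaging over blocks changes $m$ by at most $C/B$ in the norm $\|\cdot\|_n$, by (3.10). It reduces the mean square of $e^j+S^j$ to at most $Cj^4B/n$, by (3.5), and it does not increase the norm of $R^j$. Hence
$$E\|\bar W^j-a_j-c_jm\|_n^2\le Cj^4/B^2 .$$
Also $V\le C$ by (A2). It follows that $E|\hat\theta_j-c_1c_jV|\le Cj^2/B$.

Put $\theta_j=\hat\theta_j/(c_1V)$. Then $\sum_{j\le p}|\theta_j-c_j|=O_p(p^3/B)$. In particular $\max|\theta_j|=O_p(1)$, and $\hat I=\sum_{j\le p}\theta_jc_j$ tends to $I$ in probability.

Since $P\mathbf 1=\mathbf 1$,
$$\frac{P\hat W}{c_1V}=\text{constant}+\hat I\,Pm+P\sum c_je^j+\sum(\theta_j-c_j)Pe^j+\sum\theta_jP(S^j+R^j).$$
The first sum is handled by (5.2). The second has norm $O_p(p^4v^{1/2}/B)$. For the third, (3.4), (3.10) and (A4) give
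$$E\|PS^j\|_n^2\le\frac{Cj^4}n\sum_iq_i^2\sum_lP_{li}^2\le\frac{Cj^4v}{B^2},\qquad E\|PR^j\|_n^2\le\frac{Cj^4}{B^4}\le\frac{Cj^4v}{n^{\kappa}} .$$
Since $p$ is logarithmic in $n$, the second and third sums are both $o_p(v^{1/2})$. Thus
$$\frac{P\hat W}{c_1V}=\text{constant}+\hat I\,Pm+P\phi(\epsilon)+o_p(v^{1/2})$$
in the norm $\|\cdot\|_n$. Divide by $\hat I$, and use $\|P\phi(\epsilon)\|_n=O_p(v^{1/2})$. ∎

## 5.3. Any Number of Covariates.

**Corollary 2.** *Let $m$ and $X$ be as in Lemma 2, with $m$ nonconstant. Assume (A1) and no censoring. Suppose that $n$ observations are accompanied by an independent pilot sample of size $\lceil n/\log n\rceil$. Then the ordering and $B$ can be chosen, without knowledge of $g$, $F$ or $m$, so that the conclusion of Theorem 3 holds for every smoother $P$ that depends only on the covariates and that, with probability tending to one, satisfies the first three conditions of (A4) and*
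$$v\ge n^{\kappa-\min\{1,\,4/(d+2)\}}$$
*for some fixed $\kappa>0$.*

*Proof.* Divide the unit cube into cubes of side $r=1/\lceil(n/\log^2n)^{1/(d+2)}\rceil$. Let $Z(x)$ be the average normalized pilot rank in the cube containing $x$.

With probability tending to one, every cube holds at least $r^{-2}\log n/C$ pilot points. Hoeffding's inequality and Step 1 of the proof of Theorem 2 then give
$$\sup_x|Z(x)-\Lambda(m(x))|=O_p(r).$$
Order the main sample by $Z$. The sequence $\Lambda^{-1}(Z(X_i))$ is nondecreasing and lies within $O_p(r)$ of $(m_i)$.

Lemma 3 now applies with $B=\lfloor\min\{1/r,(n/\log n)^{1/4}\}\rfloor$. Up to powers of $\log n$, $B^{-4}$ equals $n^{-\min\{1,4/(d+2)\}}$. Also $V\to\operatorname{Var}m(X)>0$ in probability. The bounds in the proof of Theorem 3 depend only on $K$, $\kappa$ and $F$. We may therefore apply that theorem conditionally, with a smaller $\kappa$. ∎

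For a twice differentiable function, the optimal smoother has $v$ of order $n^{-4/(d+4)}$. This meets the condition in every dimension, and the pilot is a vanishing fraction of the data.

If proportional hazards happens to hold, then $I=1$. We then do as well, to first order, as local likelihood with a known baseline hazard. If there is a frailty, the same estimate attains the bound that applies when the frailty law is also known.

# Chapter 6. Application to Censored Data

We return to nonrandom $m_i$ and a given ordering. We observe $\min(Y_i,C_i)$ and whether $Y_i\le C_i$. The censoring times $C_i$ are independent of each other and of the responses. Their survival functions $L_i(y)=\Pr(C_i\ge y)$ may depend on the covariates in any way.

We assume that there are $\tau$ and $0<u_0<1$ such that, for all $i$,
$$L_i(\tau)\ge1/K,\qquad u_0+1/K\le\Pr(Y_i\le\tau)<1.\tag{A5}$$
Take a score with $\|J\|\le1$ that is constant on $[u_0,\infty)$. If it is nondecreasing and is not constant on $[0,1]$, then $c_J>0$.

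Let $\hat L_i$ be any estimates of the $L_i$, possibly computed from the same data, and put
$$\eta=\max_i\sup_{y\le\tau}|\hat L_i(y)-L_i(y)|.$$
We use inverse probability weights, as in Koul, Susarla and Van Ryzin (1981):
$$\hat\omega_i=1\{Y_i\le\min(C_i,\tau)\}/\hat L_i(Y_i).$$
Represent observation $i$ by mass $\hat\omega_i$ at $Y_i$ and mass $1-\hat\omega_i$ at $\tau+1$. Compute $W$ as in Section 3.1, with the standard blocks.

**Theorem 4.** *Assume (A1), (A2) and (A5), with $B^4=o(n/\log n)$ and $\eta=O_p(\eta_n)$ for some $\eta_n\to0$. Then (3.2), (3.4) and (3.5) hold, with independent, bounded, centered $e_i$, and*
$$\|R\|_n=O_p(B^{-2}+\eta_n\log n+B\eta_n^2).$$

In particular, if $\eta_n=n^{-1/2}$, the remainder is $O_p(B^{-2}+n^{-1/2}\log n)$.

*Proof.* We work on the scale on which $g$ is the identity, and keep the name $\tau$ for the corresponding cut-off.

*Step 1: the true weights.* Let $\omega_i$ be the weight formed with $L_i$. Let $\nu_i$ put mass $\omega_i$ at $Y_i$, and spread mass $1-\omega_i$ according to the law of $Y_i$ given $Y_i>\tau$. These measures satisfy (3.1) with a larger $K$. Theorem 1 and Corollary 1 apply to them.

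We also need a uniform bound on $z_b$. Each $\nu_i$ is the difference of two bounded nondecreasing processes. A totally ordered subset of $[0,C]^{n_b}$ can be covered by $C/r^2$ balls of radius $r\le1$ in the normalized Euclidean norm. Symmetrization and Dudley's entropy bound therefore give $E\|z_b\|_\infty\le Cn_b^{-1/2}$.

Since $\min n_b/\log n\to\infty$, the bounded differences inequality gives $\max_b\|z_b\|_\infty=o_p(1)$. Also, (3.11) implies $D_l\le C/l$. Hence
$$E\sum_b\|\hat G_{b+1}-\hat G_b\|_\infty\le C\sum_b d_b+C\sum_bn_b^{-1/2}\le C\log n.\tag{6.1}$$

*Step 2: the estimated weights.* Replace $\omega_i$ by $\hat\omega_i$ in $\nu_i$. When $\eta\le1/(2K)$, each measure changes by at most $C\eta$ in total variation. Apply (3.6) along the segment joining the two sets of measures, and sum over the blocks. The terms $\gamma$ telescope, and each of them is $O(\eta)$. By Lemma 1(b), every $W_i$ changes by at most
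$$C\eta\Big\{1+\sum_b\big(\|\hat G_{b+1}-\hat G_b\|_\infty+\eta\big)\Big\}.$$
By (6.1) this is $O_p(\eta_n\log n+B\eta_n^2)$. We put the change into $R$.

*Step 3: the mass beyond $\tau$.* By (A5) and the preceding steps, with probability tending to one every block distribution function is at least $u_0$ on $[\tau,\infty)$. This remains true when all the mass beyond $\tau$ is moved to a single point beyond $\tau$. In both cases every integrand $J(\hat G_b)$ equals $J(1)$ on $[\tau,\infty)$. The move therefore leaves $W$ unchanged, and it produces the working responses that we actually compute. ∎

# Chapter 7. Closing Remarks

The integration of local slopes entered the subject as a way around an intercept that could not be estimated. It also removes the need to know the likelihood. In the transformation model, under the conditions above, local rank comparisons recover the regression function up to location and scale. They do so at the ordinary rate and, for linear smoothers, with the ordinary constant.

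Several things are left open. Our procedure uses disjoint blocks and rank statistics, and we have not analyzed Tibshirani's sliding-window maximum partial likelihood estimate itself. The estimate of Theorem 2 searches a net and is not meant for computation, although the procedure of Corollary 2 needs little more than sorting and smoothing. The remainder carries a logarithm at the parametric end, so efficient estimation of finite-dimensional parameters is not covered.

For censored data we have proved the expansion, given a suitable ordering, but not efficiency. That would appear to require a score that varies with the local amount of censoring.
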